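\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bw}{\bar{\mathbf{w}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Se}{S_{\mathrm e}}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\dist}{dist}

\title{The Worst Case of Personalized Hierarchical Split Federated Learning: Sharp Constants and the Coupling of Noise and Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

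\begin{abstract}
Wireless clients can afford to aggregate their models only occasionally, and convergence bounds are used to decide how often is enough. Pervej and Molisch bounded the average squared gradient norm of personalized hierarchical split federated learning (PHSFL) by a sum of optimization, noise and drift terms. We study the worst-case value of that quantity, including its constant, for the same algorithm and assumptions. Let $\cA$, $\cV$ and $\cD$ denote explicit measures of the three effects. For a fixed network in which no aggregation weight exceeds $1/2$, small learning rates and long horizons, we show that the worst case is asymptotic to
$\cA+\big(\cD/2+\sqrt{\cD^2/4+\cV}\big)^2$.
The only exception arises when $\cA$, $\cV$ and $\cD^2$ all have the same order, and there the formula is correct within a factor $6/5$. A companion result gives the exact error floor of large networks. The lower bounds hold at every iterate with probability one. Because noise and drift reinforce each other, the tuned cost of infrequent aggregation over $T$ steps is $\Theta(T^{-3/4})$, although the drift terms of existing bounds are $O(T^{-1})$.
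\end{abstract}

\section{Introduction}
\noindent
Federated learning (FL) \cite{mcmahan} trains a model on data that stay with the clients. In a wireless network, these clients reach a central server (CS) through edge servers (ESs), and they may be too weak to hold the whole model. The PHSFL algorithm of Pervej and Molisch \cite{pervej} addresses both constraints. It splits the model between each client and its ES, and it aggregates at two time scales. Following \cite{oh}, it keeps the classifier fixed until a final personalization stage.

Models drift apart between aggregations. Theorem~1 of \cite{pervej} bounds the effect of this drift on the gradient of the global loss. A designer who chooses the learning rate or the aggregation periods from such a bound depends on its constants and on the way its terms combine. This paper determines both.

\subsection{State of the Art}
\noindent
Castiglia \textit{et al.} analyzed multi-level local stochastic gradient descent (SGD) with identically distributed data \cite{castiglia}. Wang \textit{et al.} allowed heterogeneous data at both tiers \cite{wang}. Their bound has a better dependence on the local period than that of \cite{pervej}, and it is the closest earlier result that we know. Lin \textit{et al.} treated multi-tier model splitting \cite{lin}. Fang \textit{et al.} removed the heterogeneity terms by adding control variates to the algorithm \cite{fang}.

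On the lower-bound side, Glasgow \textit{et al.} \cite{glasgow} and Patel \textit{et al.} \cite{patel} studied single-tier local SGD on convex losses. Tovmasyan \textit{et al.} obtained matching nonconvex bounds for a variant of SCAFFOLD \cite{tovmasyan}. These results hold up to constant factors. M.~Wang found the exact worst-case fixed-point bias of deterministic local updates on strongly convex quadratics, and of proximal updates on smooth strongly convex losses \cite{molly}.

\subsection{Research Gaps and Our Contributions}
\noindent
None of these works identifies the worst-case value of the quantity bounded in \cite{pervej}. Our contributions are as follows.
\begin{itemize}
\item We prove two upper bounds for arbitrary weights and for all learning rates allowed in \cite{pervej} (Theorems~\ref{th1} and~\ref{th2}).
\item We construct losses on which noise and drift together hold the global model on a sphere of non-stationary points (Theorem~\ref{th3}).
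\item We deduce the asymptotic worst case (Theorem~\ref{th4}), with an optimal constant for every type of term in the bound of \cite{pervej}. We also obtain the optimally tuned rate and the order of its second term (Corollary~\ref{cor}).
\end{itemize}

Several of our tools are known. The virtual-model argument follows \cite{stich,wang}, and the descent inequality follows \cite{ghadimi,ajalloeian}. Theorem~\ref{th2} builds on the idea that local updates follow a modified loss \cite{charles,lim}, which is not exactly true in general \cite{rush}. Its potential function uses a Moreau-type envelope, a standard object in personalized FL \cite{dinh,banerjee}. The use of a fresh coordinate for each noise sample is borrowed from Drori and Shamir \cite{drori}, and the Huber loss is a classical hard instance for gradient descent \cite{teboulle}.

\section{System Model and Preliminaries}

\subsection{Network Model}
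\noindent
There are $B$ ESs and $U$ clients. ES $b$ serves the set $\cU_b$, and these sets partition the clients. The aggregation weights are positive, with $\sum_b\alpha_b=1$ and $\sum_{u\in\cU_b}\alpha_u=1$. For $u\in\cU_b$, put $p_u=\alpha_b\alpha_u$. Define
\begin{equation}
s_b=\sum_{u\in\cU_b}\alpha_u^2,\qquad \Se=\sum_b\alpha_bs_b,\qquad S=\sum_b\alpha_b^2s_b=\sum_up_u^2 .
\end{equation}
If $p_u=1/U$ for all $u$, then $\Se=B/U$ and $S=1/U$. We call the network \emph{balanced} if every $\alpha_b$ and every $\alpha_u$ is at most $1/2$.

\subsection{Preliminaries: Hierarchical Federated Learning}\label{hfl}
\noindent
Client $u$ has the loss $f_u$. The edge and global losses are $f_b=\sum_{u\in\cU_b}\alpha_uf_u$ and $f=\sum_b\alpha_bf_b$. All clients start from $\w^0$. At step $t$, client $u$ moves from $\w_u^t$ to $\w_u^t-\eta g_u(\w_u^t)$, where $g_u$ is a stochastic gradient.

After every $\kappa_0$ steps, each ES replaces the models of its clients by their $\alpha_u$-weighted average. After every $K=\kappa_0\kappa_1$ steps, the CS replaces all models by the $\alpha_b$-weighted average of the edge models. Training lasts $R$ global rounds, or $T=RK$ steps. The virtual global model is $\bw^t=\sum_up_u\w_u^t$. The choice $\kappa_1=1$ gives ordinary federated averaging.

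\section{Personalized Split Hierarchical FL}
\noindent
PHSFL divides the model into a client-side block, a server-side body and a frozen classifier. A client sends its cut-layer output to its ES and receives the cut-layer gradient. By the chain rule, the two parties together take one SGD step on the first two blocks. The ES keeps one body per client, and both blocks are aggregated on the same schedule. The training phase is therefore the recursion of Section~\ref{hfl}.

\begin{Remark}[Trainable parameters]
Throughout, $\w$ consists of the client-side block and the body, and gradients are taken with respect to $\w$. Theorem~1 of \cite{pervej} must be read in the same way, since the classifier is never updated during training. Like that theorem, our results do not concern the fine-tuning stage.
\end{Remark}

\section{Theoretical Analysis}

\subsection{Assumptions}
\noindent
We use the three assumptions of \cite{pervej}.

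\begin{Assumption}[Smoothness]
Each $\nabla f_u$ is $\beta$-Lipschitz.
\end{Assumption}

\begin{Assumption}[Unbiased gradient with bounded variance]
For all $u$ and $\w$, we have $\E g_u(\w)=\nabla f_u(\w)$ and $\E\|g_u(\w)-\nabla f_u(\w)\|^2\le\sigma^2$. Samples are independent across clients and steps.
\end{Assumption}

\begin{Assumption}[Bounded gradient divergence]
For some $\epsilon_0,\epsilon_1\ge0$, all $b$ and all $\w$,
\[
\sum_{u\in\cU_b}\alpha_u\|\nabla f_u(\w)-\nabla f_b(\w)\|^2\le\epsilon_0^2,\qquad
\sum_b\alpha_b\|\nabla f_b(\w)-\nabla f(\w)\|^2\le\epsilon_1^2 .
\]
\end{Assumption}

Let $f(\w^0)-\inf f\le\Delta$, where $\Delta>0$. The quantity of interest is
\begin{equation}
G^2=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bw^t)\|^2 .
\end{equation}
Its \emph{worst-case value} $\cG$ is the supremum of $G^2$ over all dimensions, losses, stochastic gradients and initial models that satisfy these conditions.

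\subsection{Convergence Analysis}
\noindent
Write $\ell=\beta\eta$ and $\theta=\beta\eta\kappa_0\kappa_1$. For $0\le t<K$, let $k=t\bmod\kappa_0$ and
\begin{equation}
m_t=\sqrt{t^2\epsilon_1^2+k^2\epsilon_0^2},\qquad
\nu_t=\sigma\sqrt{t(\Se-S)+k(1-\Se)},\qquad
M_t=\sqrt{m_t^2+\nu_t^2}.
\end{equation}
The optimization, noise and drift measures are
\begin{equation}
\cA=\frac{\Delta}{\eta T},\qquad \cV=\frac{\beta\eta\sigma^2S}{2},\qquad \cD=\frac{\beta\eta}{K}\sum_{t=0}^{K-1}M_t .
\end{equation}
Define $\cD_\epsilon$ and $\cD_\sigma$ like $\cD$, with $m_t$ and $\nu_t$ respectively in place of $M_t$. Then $\max\{\cD_\epsilon,\cD_\sigma\}\le\cD\le\cD_\epsilon+\cD_\sigma$. Finally, for $x,d\ge0$, put
\begin{equation}\label{W}
W(x,d)=\Big(\frac d2+\sqrt{\frac{d^2}4+x}\Big)^2,\qquad\text{so that}\qquad x+d^2\le W(x,d)\le2x+d^2 .
\end{equation}
Note that $\sqrt{W(x,d)}$ is the larger root $r$ of $r^2=x+dr$. The letters $c$ and $C$ denote positive universal constants.

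\begin{Theorem}\label{th1}
Under Assumptions 1--3, if $\theta\le1/4$, then
\begin{equation}\label{b1}
G^2\le(1-2\theta)^{-2}\,W\big(\cA+\cV,\ (1+9\sqrt\theta)\,\cD\big).
\end{equation}
\end{Theorem}

\begin{Theorem}\label{th2}
Under the same conditions, let $Y^2=\cA+3\cV+\cD_\epsilon^2+(\epsilon_0^2+\epsilon_1^2)/R$. Then
\begin{equation}\label{b2}
G^2\le Y^2+C\big(\sqrt\theta\,Y^2+\cD_\sigma Y+\cD_\sigma^2\big).
\end{equation}
\end{Theorem}

\begin{proof}
Both theorems are proved in Appendix~\ref{appA}.
\end{proof}

\begin{Remark}
Theorem~\ref{th1} allows the drift to oppose the gradient at every step. Theorem~\ref{th2} shows that drift caused by heterogeneity cannot do so along a long descent. It gives $\cA$ and $\cD_\epsilon^2$ the coefficient one simultaneously, which \eqref{b1} does not.
\end{Remark}

\subsection{Lower Bound}
\noindent
The size of the network enters through
\[
\vartheta=\frac{\ell\,(\kappa_0+K\max_bs_b)}{S}\ \ge\ \theta .
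\]
For equal weights and equal cells, $\vartheta=\beta\eta(\kappa_0U+KB)$. We always have $\cD_\sigma^2\le2\vartheta\cV$.

\begin{Theorem}\label{th3}
Let the network be balanced, and define $r$ and $\delta$ in either of the following ways:
\begin{enumerate}
\item[(a)] $r^2=W(\cV,\cD_\epsilon)$ and $\delta=\vartheta$;
\item[(b)] $r=\cD$ and $\delta=\sqrt\theta+(\cV/\cD^2)^{1/3}$, provided that $\cD>0$ and all $s_b$ are equal.
\end{enumerate}
If $\delta\le c$ and $26r^2\le\beta\Delta$, then there is an instance satisfying Assumptions 1--3 and $f(\w^0)-\inf f\le\Delta$ on which, with probability one,
\begin{equation}\label{b3}
\|\nabla f(\bw^t)\|^2\ge\frac{\beta\Delta-26r^2}{\beta\eta T+1/2}+(1-C\delta)\,r^2\qquad\text{for all }0\le t\le T .
\end{equation}
\end{Theorem}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\subsection{The Worst-Case Value}

\begin{Theorem}\label{th4}
Fix $\beta,\sigma,\epsilon_0,\epsilon_1$ and $\Delta$. Let $\eta,\kappa_0,\kappa_1,T$ and a balanced network vary so that $\theta\to0$ and $\eta T\to\infty$. Put
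\begin{equation}\label{L}
\cL=\cA+\Big(\frac{\cD}{2}+\sqrt{\frac{\cD^2}{4}+\cV}\Big)^2 .
\end{equation}
\begin{enumerate}
\item[(a)] Suppose that $\vartheta\to0$, as is the case for every fixed network. Then
\[
(1-o(1))\,\cL\le\cG\le(6/5+o(1))\,\cL .
\]
If also $\min\{\cA,\cV,\cD^2\}=o(\cL)$, then $\cG=(1+o(1))\cL$.
\item[(b)] Suppose that all $s_b$ are equal, $\cD>0$ and $\cV=o(\cD^2)$. Then
\[
(1-o(1))\,\cL\le\cG\le(4/3+o(1))\,\cL .
\]
If also $\min\{\cA,\cD_\sigma^2\}=o(\cL)$, then $\cG=(1+o(1))\cL$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor}
Fix also the balanced network and $\kappa_0,\kappa_1$, and suppose that $\bar m=\frac1K\sum_{t<K}m_t>0$. Let $\cG^*$ be the infimum of $\cG$ over $0<\eta\le1/(4\beta K)$. As $T\to\infty$,
\begin{align}
\cG^*&=\sqrt{\frac{2\beta\Delta\sigma^2S}{T}}+\Theta\big(T^{-3/4}\big)&&\text{if }\sigma>0,\label{c1}\\
\cG^*&=(3+o(1))\Big(\frac{\beta\Delta\bar m}{2T}\Big)^{2/3}&&\text{if }\sigma=0.\label{c2}
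\end{align}
These rates are attained by $\beta\eta=\big(2\beta\Delta/(\sigma^2ST)\big)^{1/2}$ and $\beta\eta=\big(\beta\Delta/(2\bar m^2T)\big)^{1/3}$, respectively.
\end{Corollary}

\begin{proof}
Both statements are proved in Appendix~\ref{appC}.
\end{proof}

\begin{Remark}
In both parts of Theorem~\ref{th4}, the error floor (the regime $\cA=o(\cL)$) is asymptotic to $W(\cV,\cD)$. For finite horizons, take a fixed network with $\sigma,\epsilon_1>0$, $\eta\asymp T^{-p}$ and $K\asymp T^{q}$, where $0\le q<p<1$. Then \eqref{L} is asymptotically exact for every pair $(p,q)$ except possibly $(1/2,1/4)$. By \eqref{b3}, returning the best iterate does not improve these values.
\end{Remark}

\section{Comparisons and Discussions}

\subsection{Comparisons with Existing Bounds}
\noindent
Table~\ref{tab} lists the coefficients in \cite[Theorem~1]{pervej}, without its $\eta^4$ terms, and in \cite[Theorem~1]{wang}, which assumes $p_u=1/U$. The last column gives the exact coefficient from Theorem~\ref{th4} when the term in question dominates and the periods are long.

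\begin{table}[h]
\centering
\caption{Coefficients of the individual terms}\label{tab}
\begin{tabular}{lccc}
\toprule
Term & Pervej and Molisch & Wang \textit{et al.} & Exact\\
\midrule
$\Delta/(\eta T)$ & $2$ & $2$ & $1$\\
$\beta\eta\sigma^2S$ & $1$ & $1$ & $1/2$\\
$\beta^2\eta^2\sigma^2\kappa_0(1-\Se)$ & $4\kappa_0$ & $80/3$ & $4/9$\\
$\beta^2\eta^2\sigma^2\kappa_0\kappa_1(\Se-S)$ & $4$ & $80/3$ & $4/9$\\
$\beta^2\eta^2\kappa_0^2\epsilon_0^2$ & $12$ & $40$ & $1/4$\\
$\beta^2\eta^2\kappa_0^2\kappa_1^2\epsilon_1^2$ & $20$ & $40$ & $1/4$\\
\bottomrule
\end{tabular}
\end{table}

The entries of the last column cannot simply be added, because $W(\cV,\cD_\epsilon)\ge\cV+\cD_\epsilon\sqrt{\cV}$. This cross term is of order $\eta^{3/2}$, whereas the drift terms in the table are of order $\eta^2$.

After tuning, both earlier bounds read $2\sqrt{2\beta\Delta\sigma^2S/T}+O(1/T)$. With aggregation at every step, Theorem~\ref{th1} gives $\sqrt{2\beta\Delta\sigma^2S/T}+O(1/T)$. The earlier bounds therefore limit the cost of infrequent aggregation only to $O(T^{-1/2})$. By \eqref{c1}, that cost is $\Theta(T^{-3/4})$. In particular, no bound can have both the optimal first two coefficients and a remainder $O(\eta^2)$.

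\subsection{Limitations}
\noindent
The leading order in $T$ is the same as in \cite{wang}, and Theorem~\ref{th3} shows that this is unavoidable. Our exact statements are asymptotic and need a balanced network. We do not close the gaps $6/5$ and $4/3$ in Theorem~\ref{th4}. We also do not determine the constant for growing networks with $\vartheta\asymp1$, unless part (b) applies. The noisy hard instances have dimension of order $UT$.

\section{Conclusions}
\noindent
We replaced the additive convergence bound of PHSFL by upper and lower bounds that agree, including the constant, outside the regimes listed above. The worst case depends on the mean displacement of the clients over a global round. Sampling noise amplifies the effect of this displacement, which produces a term of order $T^{-3/4}$ in the tuned rate.

\appendices

\section{Convergence Analysis}\label{appA}

\subsection{Notation}
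\noindent
Let $\mathcal H$ be the space of tuples $\X=(\mathbf x_u)_u$ of client models, with inner product $\sum_up_u\langle\mathbf x_u,\mathbf x_u'\rangle$. We identify a single model with the corresponding constant tuple, which preserves norms. The function $h(\X)=\sum_up_uf_u(\mathbf x_u)$ has the $\beta$-Lipschitz gradient $\nabla h(\X)=(\nabla f_u(\mathbf x_u))_u$.

Global averaging $P$ and edge averaging $P_{\mathrm e}$ are orthogonal projections of $\mathcal H$. So are $Q_1=P_{\mathrm e}-P$ and $Q_0=I-P_{\mathrm e}$, and $P,Q_1,Q_0$ have mutually orthogonal ranges. Let $\xi^t$ be the tuple of gradient errors at step $t$. Assumptions 2 and 3 give
\begin{equation}\label{basic}
\|Q_i\nabla h(\w)\|\le\epsilon_i,\quad
\E\|P\xi^t\|^2\le\sigma^2S,\quad
\E\|Q_1\xi^t\|^2\le\sigma^2(\Se-S),\quad
\E\|Q_0\xi^t\|^2\le\sigma^2(1-\Se).
\end{equation}
Indeed, by independence, the variance of client $u\in\cU_b$ enters the three expectations with the nonnegative coefficients $p_u^2$, $(\alpha_b-\alpha_b^2)\alpha_u^2$ and $\alpha_b(\alpha_u-\alpha_u^2)$.

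In this appendix, we select one of the $R$ global rounds uniformly and independently of the samples, and we count $t$ from the start of that round. Expectations include this choice, and $[\,\cdot\,]=(\E\|\cdot\|^2)^{1/2}$. Write $\w=\bw^0$ for the model at the start of the round and $\X^t=(\w_u^t)_u$. Put
\[
G_t=[\nabla f(\bw^t)],\qquad d_t=\beta[\X^t-\bw^t],\qquad d=\frac1K\sum_{t<K}d_t,\qquad \omega=\theta(G+d)+\sqrt{2\theta\cV}.
\]
Thus $G^2=\frac1K\sum_{t<K}G_t^2$. For $s<t<K$, let $\Pi_{s,t}=Q_1$ if $s<t-k$, and $\Pi_{s,t}=Q_1+Q_0$ otherwise. Unrolling the algorithm yields
\begin{equation}\label{rec}
\bw^{t+1}=\bw^t-\eta P\big(\nabla h(\X^t)+\xi^t\big),\qquad
\X^t-\bw^t=-\eta\sum_{s<t}\Pi_{s,t}\big(\nabla h(\X^s)+\xi^s\big).
\end{equation}

The index $t'=K-1-t$ has residue $\kappa_0-1-k$. Hence $m_t+m_{t'}\ge m_{K-1}$ and $\nu_t+\nu_{t'}\ge\nu_{K-1}$, and therefore $M_t+M_{t'}\ge M_{K-1}$. All three sequences are largest at $K-1$, so averaging gives
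\begin{equation}\label{max}
\ell m_t\le2\cD_\epsilon,\qquad \ell M_t\le2\cD .
\end{equation}

\subsection{Proof of Theorem~\ref{th1}}
\noindent
Let $\mathbf a=\nabla f(\bw^t)$ and $\mathbf v=\mathbf a-P\nabla h(\X^t)$, so that $[\mathbf v]\le d_t$. Smoothness, \eqref{basic} and \eqref{rec} give
\[
\E f(\bw^{t+1})\le\E f(\bw^t)-\eta\,\E\langle\mathbf a,\mathbf a-\mathbf v\rangle+\frac{\eta\ell}{2}\E\|\mathbf a-\mathbf v\|^2+\eta\cV .
\]
We expand, sum over $t$ and use $\E f(\bw^0)-\E f(\bw^K)\le\Delta/R$. This yields
\begin{equation}\label{desc}
\Big(1-\frac\ell2\Big)G^2\le\cA+\cV+\frac1K\sum_{t<K}\Big(G_td_t+\frac\ell2d_t^2\Big).
\end{equation}
If $G^2\le\max\{\cA+\cV,\cD^2\}$, then \eqref{b1} follows from \eqref{W}. Assume the contrary. Lemma~\ref{lem1} below and $\theta\le1/4$ give
\[
\omega\le(3\theta+\sqrt{2\theta})G\le3\sqrt\theta\,G,\qquad
d\le(1+2\theta)\cD+3\theta^{3/2}G,\qquad
G_t\le\min_{s<K}G_s+\omega\le G+\omega .
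\]
Since also $d\le2\cD$ and $d_t\le4\cD$, the last term of \eqref{desc} is at most
\[
Gd+2\cD\omega+4\ell\cD^2\le(1+6\theta+6\sqrt\theta)\cD G+3\theta^{3/2}G^2 .
\]
Now $\ell/2+3\theta^{3/2}\le2\theta$ and $6\theta\le3\sqrt\theta$, so
\[
(1-2\theta)G^2\le\cA+\cV+(1+9\sqrt\theta)\cD G .
\]
Consequently $\tilde G=(1-2\theta)G$ satisfies $\tilde G^2\le\cA+\cV+(1+9\sqrt\theta)\cD\tilde G$, which is \eqref{b1}. \hfill$\square$

\subsection{Proof of Theorem~\ref{th2}}
\noindent
Let $F$ be the function in Lemma~\ref{lem2} below, and put $\Phi=2f-F$. This function is $(3+2\theta)\beta$-smooth, and
\[
f\le\Phi\le f+\eta K(\epsilon_0^2+\epsilon_1^2),\qquad
\langle\nabla\Phi,\nabla F\rangle=\|\nabla f\|^2-\|\nabla f-\nabla F\|^2 .
\]
Let $\mathbf b=\frac1K\sum_{t<K}P\nabla h(\X^t)$. The noise has mean zero given $\w$, and $\beta[\bw^K-\w]\le\omega$ by Lemma~\ref{lem1}. Hence
\[
\E\Phi(\bw^K)\le\E\Phi(\w)-\eta K\,\E\langle\nabla\Phi(\w),\mathbf b\rangle+\frac{(3+2\theta)\omega^2}{2\beta}.
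\]
The values of $\Phi$ telescope over the rounds. With $D'=\cD_\epsilon/(1-\theta)$, Lemma~\ref{lem2} therefore gives
\begin{equation}\label{pyth}
G_0^2\le\cA+\frac{\epsilon_0^2+\epsilon_1^2}{R}+D'^2+(G_0+D')(2\omega+7\theta\cD+\cD_\sigma)+(3+2\theta)\frac{\omega^2}{2\theta}.
\end{equation}
Put $H=Y+\cD_\sigma$. By Theorem~\ref{th1} and Lemma~\ref{lem1}, each of $\cD,G,d,G_0$ is $O(H)$, with universal constants. Moreover,
\[
\omega=O(\sqrt\theta H),\qquad
\frac{\omega^2}{2\theta}=\Big(\sqrt{\cV}+\sqrt{\theta/2}\,(G+d)\Big)^2=\cV+O(\sqrt\theta H^2).
\]
Thus \eqref{pyth} reads $G_0^2\le Y^2+O(\sqrt\theta H^2+\cD_\sigma H)$. Since $G\le G_0+\omega$, the same estimate holds for $G^2$. This proves \eqref{b2}. \hfill$\square$

\subsection{Supporting Lemmas}

\begin{Lemma}\label{lem1}
If $\theta\le1/4$, then $\beta[\bw^t-\bw^s]\le\omega$ for $0\le s,t\le K$. In addition, for $t<K$,
\[
d\le2\cD,\qquad d_t\le4\cD,\qquad d\le\cD+\theta(d+\omega).
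\]
\end{Lemma}

\begin{proof}
We have $[P\nabla h(\X^t)]\le G_t+d_t$ and $\sum_{t<K}G_t\le KG$. Noise terms from different steps are orthogonal. Hence \eqref{rec} gives $\beta[\bw^t-\bw^s]\le\theta(G+d)+\ell\sigma\sqrt{KS}=\omega$.

For any single models $\mathbf v_s$, \eqref{basic} and the orthogonality of $Q_0$ and $Q_1$ give
\begin{equation}\label{two}
\Big\|\sum_{s<t}\Pi_{s,t}\nabla h(\mathbf v_s)\Big\|\le m_t,\qquad
\Big[\sum_{s<t}\Pi_{s,t}\xi^s\Big]\le\nu_t .
\end{equation}
In \eqref{rec}, replace $\nabla h(\X^s)$ by $\nabla h(\bw^s)$, at a cost of at most $d_s$. Then
\[
d_t\le\ell(m_t+\nu_t)+\theta d\le\sqrt2\,\ell M_t+\theta d .
\]
Averaging gives $d\le\sqrt2\,\cD/(1-\theta)\le2\cD$, and \eqref{max} then gives $d_t\le4\cD$.

Alternatively, replace $\nabla h(\X^s)$ by $\nabla h(\w)$, at a cost of at most $d_s+\omega$. The first sum in \eqref{two} is now determined at the start of the round, so it is orthogonal in expectation to the second. Hence $d_t\le\ell M_t+\theta(d+\omega)$. Averaging proves the last claim.
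\end{proof}

\begin{Lemma}\label{lem2}
If $\theta\le1/4$, there is a $\beta/(1-\theta)$-smooth function $F$ such that, at every point,
\[
0\le f-F\le\eta K(\epsilon_0^2+\epsilon_1^2),\qquad \|\nabla f-\nabla F\|\le\frac{\cD_\epsilon}{1-\theta}.
\]
Furthermore, $\big[\frac1K\sum_{t<K}P\nabla h(\X^t)-\nabla F(\w)\big]\le2\omega+7\theta\cD+\cD_\sigma$.
\end{Lemma}

\begin{proof}
Let $\Lambda_t=\eta\sum_{s<t}\Pi_{s,t}=\eta(tQ_1+kQ_0)$, so that $\beta\|\Lambda_t\|\le\theta$. Define
\[
F_t(\w)=\min_{\mathbf Z\in\mathcal H}\Big\{h\big(\w+\Lambda_t^{1/2}\mathbf Z\big)+\tfrac12\|\mathbf Z\|^2\Big\},\qquad F=\frac1K\sum_{t<K}F_t .
\]
The minimand is $(1-\theta)$-strongly convex in $\mathbf Z$. At $\mathbf Z=0$ it has value $f(\w)$ and gradient $\Lambda_t^{1/2}\nabla h(\w)$. Therefore
\[
0\le f-F_t\le\frac{\eta(t\epsilon_1^2+k\epsilon_0^2)}{2(1-\theta)} .
\]
At the minimizer, the point $\X_t^\star=\w+\Lambda_t^{1/2}\mathbf Z$ satisfies
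\begin{equation}\label{prox}
\X_t^\star=\w-\Lambda_t\nabla h(\X_t^\star).
\end{equation}
It follows that $\X_t^\star$ is a $1/(1-\theta)$-Lipschitz function of $\w$. By the envelope theorem, $\nabla F_t(\w)=P\nabla h(\X_t^\star)$, which proves the smoothness claim. Equations \eqref{two} and \eqref{prox} also give $\beta\|\X_t^\star-\w\|\le\ell m_t/(1-\theta)$. Averaging over $t$ bounds $\|\nabla f-\nabla F\|$.

Finally, \eqref{rec} and \eqref{prox} give
\[
\X^t-\X_t^\star=(\bw^t-\w)-\eta\sum_{s<t}\Pi_{s,t}\big(\nabla h(\X^s)-\nabla h(\X_t^\star)+\xi^s\big).
\]
By \eqref{max} and Lemma~\ref{lem1}, $\beta[\X^s-\X_t^\star]\le d_s+\omega+3\cD\le\omega+7\cD$. Hence
\[
\beta[\X^t-\X_t^\star]\le\omega+\theta(\omega+7\cD)+\ell\nu_t .
\]
The last claim follows by averaging over $t$.
\end{proof}

\section{Lower Bound}\label{appB}

\subsection{Proof of Theorem~\ref{th3}}
\noindent
Replacing $f_u(\w)$ by $\beta f_u(\w/\beta)$ preserves gradient norms. We may therefore use smoothness $1$, learning rate $\ell$ and initial gap $\beta\Delta$. All $O(\cdot)$ constants below are universal, and $c$ is taken sufficiently small. Note that $\theta\le\delta$ in case (a) and $\theta\le\delta^2$ in case (b). If $r=0$, the coordinate $z$ below suffices on its own, so let $r>0$.

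\smallskip\noindent
\textbf{Step 1 - The base function.}
For $s\ge0$, let $\hub_\gamma(s)=s^2/2$ if $s\le\gamma$, and $\hub_\gamma(s)=\gamma s-\gamma^2/2$ otherwise. For two Euclidean blocks $v=(x,y)$, define
\[
\phi(v)=\tfrac12\|v\|^2-2\hub_{2r}\big(\dist(v,\mathcal C)\big),\qquad \mathcal C=\{(x,y):\|x\|+\|y\|\le r\}.
\]
The function $\hub_{2r}(\dist(\cdot,\mathcal C))$ is the Moreau envelope of the convex function $2r\dist(\cdot,\mathcal C)$. Its gradient is firmly nonexpansive, so $\phi$ is $1$-smooth. Also,
\begin{equation}\label{coer}
\tfrac12\|v\|^2-4r\|v\|\le\phi(v)\le\tfrac12\|v\|^2 .
\end{equation}
By rotational invariance, $\nabla\phi=(\varphi_1x/\|x\|,\ \varphi_2y/\|y\|)$, where $(\varphi_1,\varphi_2)$ is a $1$-Lipschitz function of $(\|x\|,\|y\|)$. By symmetry, $|\varphi_1|\le\|x\|$ and $|\varphi_2|\le\|y\|$.

Suppose that $\|x\|=r$ and $\|y\|=s\le2r$. The projection of $v$ on $\mathcal C$ then has block norms $(r-s/2,\,s/2)$, and $\dist(v,\mathcal C)=s/\sqrt2<2r$. Since $\nabla\phi(v)$ equals twice the projection minus $v$,
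\begin{equation}\label{grad}
\varphi_1(r,s)=r-s,\qquad \varphi_2(r,s)=0\qquad(0\le s\le2r).
\end{equation}
A displacement of size $s$ in $y$ thus weakens the inward pull on $x$ by exactly $s$.

\smallskip\noindent
\textbf{Step 2 - The instance.}
The model is $(x,y,z)$, with $z\in\R$, $y=(y',y'')$ and $y'=(y_0,y_1)\in\R^2\times\R^2$. One block, called the noisy block, is $\R^{1+UT}$. In case (a), the noisy block is $x$ and $y''$ is absent. In case (b), the noisy block is $y''$ and $x\in\R$.

Positive numbers that sum to one and are at most $1/2$ are the side lengths of a closed, possibly degenerate, planar polygon. Hence there are unit vectors $e_b,e_u\in\R^2$ with $\sum_b\alpha_be_b=0$ and $\sum_{u\in\cU_b}\alpha_ue_u=0$ for each $b$.

Let $\mu=C_1\delta\le1/4$, with $C_1$ fixed in Step 4, and let $\gamma^2=(\beta\Delta-26r^2)/(\ell T+1/2)$. For parameters $\lambda\in[0,1]$, $\mu'\in[-\mu,\mu]$ and $\mathbf c\in\R^4$ with $\|\mathbf c\|\le r$, put
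\begin{align*}
f&=(1-\mu)\phi(x,y)-\frac\mu2\|x\|^2+\frac{\mu'}2\|y''\|^2+\langle\mathbf c,y'\rangle+\hub_\gamma(|z|),\\
f_u&=f-\lambda\epsilon_0\langle e_u,y_0\rangle-\lambda\epsilon_1\langle e_b,y_1\rangle\qquad(u\in\cU_b).
\end{align*}
These losses average to $f$ and satisfy Assumptions 1 and 3.

The noisy block has one initial coordinate and $T$ private coordinates for each client. The stochastic gradient of client $u$ adds $\pm\lambda\sigma$, with a fair sign, in the first private coordinate of $u$ that vanishes at the query point. If there is none, it adds nothing. Assumption 2 holds.

We start from $z=\gamma(1+\ell T)$, with all private coordinates zero and with
\begin{equation}\label{start}
\|x\|=r,\qquad y'=0,\qquad \|y''\|=\delta r\ \text{ in case (b)}.
\end{equation}
By \eqref{coer}, the part of $f$ that does not involve $z$ is at least $\frac14\|v\|^2-5r\|v\|\ge-25r^2$, and its initial value is at most $r^2$. The initial gap is therefore at most $26r^2+\gamma^2(\ell T+1/2)=\beta\Delta$.

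A local step multiplies $x$ by $1-\ell\pi$ and $y''$ by $1-\ell\pi''$ before adding noise, where
\begin{equation}\label{mult}
\pi=(1-\mu)\frac{\varphi_1}{\|x\|}-\mu\in[-1,1],\qquad
\pi''=(1-\mu)\frac{\varphi_2}{\|y\|}+\mu'\in[-1,1].
\end{equation}
These factors and all aggregation weights are positive. For $\lambda>0$, a private coordinate that has been used thus stays nonzero in its owner's model, while unused coordinates stay zero. Every noise sample therefore uses a new coordinate, and Lemma~\ref{lem3} below applies. By rotational invariance, $y'$ and all block norms are independent of the random signs.

\smallskip\noindent
\textbf{Step 3 - One global round.}
Consider a round that starts from \eqref{start}. The client-specific linear terms alone would give
\[
y'_u=\lambda\ell\,(k\epsilon_0e_u,\ t\epsilon_1e_b)
\]
at step $t$. This vector has weighted mean zero and norm $\lambda\ell m_t\le2r$, by \eqref{max}. Let $E$ be the largest deviation of $y'_u$ from it over all clients and all $t<K$. Since $\|\nabla_{y'}f\|\le\|y'\|+r$, we have $E\le\theta(E+3r)$. Thus $E\le4\theta r$.

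Put $\chi_t=\ell m_t$ in case (a) and $\chi_t=\ell M_t$ in case (b), so that $\chi_t\le2r$. We claim that
\begin{equation}\label{radii}
\|x_u^t\|=r+O(\delta r),\quad \|y_u^t\|=\lambda\chi_t+O(\delta r),\quad
\|\bar x^t\|=r+O(\delta r),\quad \|\bar y^t\|=O(\delta r).
\end{equation}
In case (a), this follows from the bound on $E$ and Lemma~\ref{lem3}, because $\ell^2\sigma^2(\kappa_0+Ks_b)\le2\vartheta\cV\le2\delta r^2$ and $\ell^2\sigma^2KS=2\theta\cV\le2\delta r^2$. In case (b), Lemma~\ref{lem3} gives
\begin{equation}\label{caseb}
\|x_u^t\|=(1+O(\theta))r,\qquad
\|y_u''^{\,t}\|^2=(1+O(\theta))\big(\delta^2r^2+\lambda^2\ell^2\nu_t^2+\lambda^2\ell^2\sigma^2tS\big).
\end{equation}
The same holds for the virtual model without the term in $\nu_t$. Since $\ell^2\sigma^2tS\le2\theta\cV\le\delta^2r^2$, we again obtain \eqref{radii}.

By \eqref{grad} and \eqref{radii}, every client has
\[
\varphi_1=r-\lambda\chi_t+O(\delta r),\qquad \varphi_2=O(\delta r),\qquad
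\pi=(1-\mu)(1-\lambda\chi_t/r)-\mu+O(\delta).
\]
Let $\rho=\frac1{Kr}\sum_{t<K}\chi_t\le1$. In case (a), the identity $r^2=\cV+\cD_\epsilon r$ says that $\cV/r^2=1-\rho$. In case (b), $\rho=1$ and $x$ receives no noise. In both cases, \eqref{end} gives
\begin{equation}\label{X1}
\Xi_1:=\frac{\|\bar x^K\|^2-r^2}{2\theta r^2}=\mu-(1-\mu)(1-\lambda\rho)+\lambda^2(1-\rho)+O(\delta).
\end{equation}
The client-specific linear terms cancel in the global average, so
\begin{equation}\label{yend}
\bar y'^{\,K}=-\theta(\mathbf c+\mathbf q),\qquad \|\mathbf q\|\le\max|\varphi_2|\le r,
\end{equation}
where $\mathbf q$ is the average of $(1-\mu)\nabla_{y'}\phi$ over the clients and steps of the round.

In case (b), we also need the final norm of $y''$. By \eqref{grad} and \eqref{caseb}, every client has $|\varphi_2|\le O(\theta r)+(\|y\|-2r)_+$. Moreover, $\delta r/2\le\|y\|\le2r+O(\delta r)$. Hence $|\varphi_2|/\|y\|=O(\theta/\delta+\delta)=O(\delta)$, and $\pi''=\mu'+O(\delta)$. Since $\cV\le\delta^3r^2$, equation \eqref{end} gives
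\begin{equation}\label{X2}
\Xi_2:=\frac{\|\bar y''^{\,K}\|^2-\delta^2r^2}{2\theta\delta^2r^2}=-\mu'+O(\delta).
\end{equation}
In case (a), set $\Xi_2=-\mu'$.

\smallskip\noindent
\textbf{Step 4 - Closing the orbit.}
The constants in \eqref{X1} and \eqref{X2} do not depend on $\mu\in[0,1/4]$. Choose $C_1$ larger than both, and then choose $c$ small. Then $\Xi_1<0$ at $\lambda=0$ and $\Xi_1>0$ at $\lambda=1$. Likewise, $\Xi_2>0$ at $\mu'=-\mu$ and $\Xi_2<0$ at $\mu'=\mu$.

The map
\[
(\lambda,\mu',\mathbf c)\mapsto\big(\operatorname{proj}_{[0,1]}(\lambda-\Xi_1),\ \operatorname{proj}_{[-\mu,\mu]}(\mu'+\Xi_2),\ -\mathbf q\big)
\]
is continuous and sends the compact convex parameter set into itself. By Brouwer's theorem, it has a fixed point. The signs above exclude the endpoints of both intervals, so $\Xi_1=\Xi_2=0$ there. By \eqref{yend}, also $\bar y'^{\,K}=0$.

With these parameters, the round ends in a state that satisfies \eqref{start} exactly. The next round uses new orthogonal coordinates, so it has the same block norms and the same $y'$. By induction, \eqref{radii} holds throughout training, and \eqref{start} holds at step $T$.

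\smallskip\noindent
\textbf{Step 5 - The gradient.}
At every virtual model, \eqref{grad} and \eqref{radii} give
\[
\|\nabla_xf\|\ge(1-\mu)\varphi_1-\mu\|x\|=(1-O(\delta))\,r .
\]
After $t\le T$ steps, the last coordinate is $z=\gamma(1+\ell(T-t))\ge\gamma$, so $\partial_zf=\gamma$. Adding the two squares proves \eqref{b3}. \hfill$\square$

\begin{Remark}[Finite datasets]
The noise above can be produced by two samples per client. Client $u$ has finitely many possible query points $\w_i$, each with a noise vector $\pm\zeta_i$. For $\varepsilon$ small enough that the supports are disjoint, put
\[
\psi_u(\w)=\sum_i\langle\zeta_i,\w-\w_i\rangle\big(1-\|\w-\w_i\|^2/\varepsilon^2\big)_+^2 .
\]
Then $\nabla\psi_u(\w_i)=\zeta_i$. With $s=\|\w-\w_i\|^2/\varepsilon^2\le1$, the gradient is the image of $\zeta_i$ under a symmetric matrix with eigenvalues $(1-s)^2$ and $(1-s)(1-5s)$. Hence $\|\nabla\psi_u\|\le\sigma$, and the sample losses $f_u\pm\psi_u$ generate the same process. These sample losses need not be $\beta$-smooth, since Assumption 1 concerns only their mean.
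\end{Remark}

\subsection{Supporting Lemma}

\begin{Lemma}\label{lem3}
Let $\theta\le1/4$. Suppose that a block $v$ starts a global round from the common value $v^0$ and has local updates
\[
v\leftarrow(1-\ell\pi_{u,t})v\pm\ell\tilde\sigma e_{u,t},
\]
where $|\pi_{u,t}|\le1$. If $\tilde\sigma>0$, suppose that the $e_{u,t}$ are orthonormal and orthogonal to $v^0$. Then, for $u\in\cU_b$ and $t<K$,
\begin{align*}
\|v_u^t\|^2&=(1+O(\theta))\big(\|v^0\|^2+\ell^2\tilde\sigma^2(k+(t-k)s_b)\big),\\
\|\bar v^t\|^2&=(1+O(\theta))\big(\|v^0\|^2+\ell^2\tilde\sigma^2tS\big).
\end{align*}
If also $\pi_{u,t}=\pi_t+O(\delta)$ with $\delta\ge\theta$, then
\begin{equation}\label{end}
\frac{\|\bar v^K\|^2-\|v^0\|^2}{2\theta}=\Big(-\frac1K\sum_{t<K}\pi_t+O(\delta)\Big)\|v^0\|^2+(1+O(\theta))\frac{\ell\tilde\sigma^2S}{2}.
\end{equation}
\end{Lemma}

\begin{proof}
Expand each model in the orthogonal family formed by $v^0$ and the $e_{u,t}$. Suppose first that all $\pi_{u,t}$ vanish. Then $v^0$ has coefficient one. A noise term of client $u$ has weight $1$ in that client's model until the next edge aggregation, weight $\alpha_u$ in its cell afterwards, and weight $p_u$ in the virtual model. This gives the first two formulas without error.

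In general, each coefficient is multiplied by a convex combination of products of at most $K$ factors $1-\ell\pi_{u,t}$. Every such product is $1+O(\theta)$. For the coefficient of $v^0$ in $\bar v^K$, each product has exactly one factor per step, so it equals $1-\ell\sum_t\pi_t+O(\theta\delta)$. Squaring the coefficients and summing proves \eqref{end}.
\end{proof}

\section{The Worst-Case Value}\label{appC}

\subsection{Proof of Theorem~\ref{th4}}
\noindent
Since $\theta\to0$, both $\cV$ and $\cD$ tend to zero. Thus $r\to0$, and the first term of \eqref{b3} is $(1-o(1))\cA$. Also, $(\epsilon_0^2+\epsilon_1^2)/R=\theta\cA(\epsilon_0^2+\epsilon_1^2)/(\beta\Delta)=o(\cA)$.

\emph{Part (a).} We have $\cD_\sigma^2\le2\vartheta\cV$ with $\vartheta\to0$. Replacing $\cD$ by $\cD_\epsilon$ therefore changes \eqref{b1} and \eqref{L} by a factor $1+o(1)$. Theorems~\ref{th1}--\ref{th3} give $(1-o(1))\cL_-\le\cG\le(1+o(1))\cL_+$, where
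\[
\cL_-=\cA+W(\cV,\cD_\epsilon),\qquad
\cL_+=\min\big\{W(\cA+\cV,\cD_\epsilon),\ \cA+3\cV+\cD_\epsilon^2\big\}.
\]
The ratio $\cL_+/\cL_-$ is continuous and homogeneous of degree zero in $(\cA,\cV,\cD_\epsilon^2)\ne0$. By \eqref{W}, it equals one when any of the three arguments vanishes. Uniform continuity on the simplex proves the exact asymptotic.

It remains to show that $\cL_+\le\frac65\cL_-$. We may assume that $\cD_\epsilon=1$. Let $j(x)=\sqrt{x+1/4}-1/2$, so that $x=j(x)+j(x)^2$ and $W(x,1)=1+x+j(x)$. With $J=j(\cA+\cV)$ and $s=\min\{J,2\cV\}$,
\[
\cL_+=1+J+J^2+s,\qquad \cL_-=1+J+J^2+j(\cV).
\]
Put $i=j(s/2)$, so that $s=2i(i+1)$. Since $J\ge s$ and $j(\cV)\ge i$,
\[
6\cL_--5\cL_+\ge1+s^2-4s+6i=4i^4+(2i-1)^2(2i+1)\ge0 .
\]

\emph{Part (b).} Here $\cL=(1+o(1))(\cA+\cD^2)$, and Theorem~\ref{th3}(b) gives the lower bound. Theorem~\ref{th1} gives $\cG\le(1+o(1))W(\cA,\cD)$. With $J=j(\cA/\cD^2)$,
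\[
\frac{W(\cA,\cD)}{\cA+\cD^2}=\frac{(1+J)^2}{1+J+J^2}\le\frac43 .
\]
This ratio tends to one if $\cA=o(\cL)$. If $\cD_\sigma^2=o(\cL)$, then Theorem~\ref{th2} gives $\cG\le(1+o(1))\cL$. We finish by splitting the sequence according to which of $\cA$ and $\cD_\sigma^2$ is smaller. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}
\noindent
Constants may now depend on all the fixed parameters. Fix a sufficiently small $\eta_0>0$.

For $\eta_0\le\eta\le1/(4\beta K)$, apply Theorem~\ref{th3}(a) to the subclass with no noise and with smoothness $\beta'=\beta\eta_0/\eta\le\beta$. Then $r=\beta\eta_0\bar m$, $\delta=O(\eta_0)$ and $\beta'\ge4\beta^2K\eta_0$, so the hypotheses hold for small $\eta_0$. This gives $\cG\ge r^2/2$ for all $T$, and these learning rates can be discarded. For $\eta\le\eta_0$, Theorem~\ref{th3}(a) applies directly.

Let $\sigma>0$. Put $\Gamma=\sqrt{2\beta\Delta\sigma^2S/T}$ and $\ell_*=\sqrt{2\beta\Delta/(\sigma^2ST)}$. At $\ell=\ell_*$, we have $\cA+\cV=\Gamma$, and both $\theta$ and $\cD$ are $O(T^{-1/2})$. Theorem~\ref{th1} gives $\cG\le\Gamma+O(T^{-3/4})$.

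Conversely, $\cV+\cD_\epsilon\sqrt{\cV}\le r^2=O(\ell)$ and $\vartheta=O(\ell)$. For all $\eta\le\eta_0$, inequality \eqref{b3} therefore gives
\[
\cG\ge\frac{\beta\Delta}{\ell T+1/2}+\frac{\ell\sigma^2S}{2}+\frac12\ell^{3/2}\bar m\sigma\sqrt{S/2}-O(1/T).
\]
By the arithmetic--geometric mean inequality, the first two terms sum to at least $\Gamma-O(1/T)$. If $\ell\ge\ell_*/4$, the third term is $\Omega(T^{-3/4})$. If $\ell<\ell_*/4$, the first term alone is at least $(2-o(1))\Gamma$. This proves \eqref{c1}.

Let $\sigma=0$. By \eqref{b3}, any sequence of learning rates along which $\cG\to0$ has $\ell\to0$ and $\ell T\to\infty$. Under these two conditions, Theorem~\ref{th4}(a) gives
\[
\cG=(1+o(1))\Big(\frac{\beta\Delta}{\ell T}+\ell^2\bar m^2\Big).
\]
The bracket is smallest at $\ell^3=\beta\Delta/(2\bar m^2T)$, which proves \eqref{c2}. \hfill$\square$

\end{document}
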